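\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\BL}{\mathscr B}
\newcommand{\SC}{\mathscr S}
\newcommand{\RB}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\SY}{\mathbb S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\pushfwd}{\mathbin{\triangleright}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

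\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Splitting Monotone Operators into Operators of
Fewer Variables, with a Sharp Threshold for the Semidefinite Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which maximally monotone operators can be assembled exactly,
by sums, linear compositions, parallel sums, and parallel
compositions in Hilbert spaces, from affine monotone operators and
arbitrarily many monotone operators of $k$ real variables. Countably
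many copies of the normal cone to a half-line suffice for every
maximally monotone operator in the plane, for the subdifferential of
every proper lower semicontinuous convex function of at most four
variables, and for every Lipschitzian strongly monotone operator on
a Euclidean space. They also suffice for the normal cone to the real
positive semidefinite matrices of order $n\leq 5$. For $n\geq 6$,
this normal cone does not split at all: it cannot be assembled from
operators of fewer than $n(n+1)/2$ variables, even from a continuum
of them. The threshold comes from the smoothing order of the Radon
transform. Consequences are drawn for lifts of the semidefinite cone
and for the nuclear norm.
\end{abstract}

{\bfseries Keywords}
conic lift, monotone operator, nonnegative factorization, nuclear
norm, parallel composition, parallel sum, Radon transform,
semidefinite cone, splitting

{\bfseries Mathematics Subject Classifications (2020)}
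Primary 47H05; Secondary 44A12, 52A41, 90C22, 90C25.

\section{Introduction}

Let $\HH$ be a real Hilbert space. A splitting method solves a
monotone inclusion in $\HH$ by working with the constituents of the
underlying operator one at a time. The classical methods
\cite{Lion79} apply to a sum $A+B$ of two monotone operators. Linear
compositions $L^*\circ B\circ L$ were split in \cite{Siop11}, and
parallel sums
\begin{equation}
\label{e:parsum}
A\infconv B=\big(A^{-1}+B^{-1}\big)^{-1}
\end{equation}
entered the models in \cite{Svva12}. Becker and Combettes
\cite{Beck14} then split inclusions of the form
\begin{equation}
\label{e:bc}
z\in Ax+\sum_{i=1}^r\big((L_i^*\circ B_i\circ L_i)\infconv
(M_i^*\circ D_i\circ M_i)\big)x+Cx,
\end{equation}
and they introduced a fourth operation, the parallel composition
\begin{equation}
\label{e:parcomp}
L\pushfwd A=\big(L\circ A^{-1}\circ L^*\big)^{-1}.
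\end{equation}
The purpose of this calculus is to reach nonlinear constituents that
act on a few coordinates at a time. In the image restoration model of
\cite[Section~5]{Beck14}, for instance, they act on groups of at most
three coordinates, and all the coupling is linear. Semidefinite
constraints and nuclear norms, on the other hand, are usually
processed through the spectral decomposition of a whole matrix.

We investigate how far the four operations can break an operator
down. We put no restriction on the number of constituents, on their
regularity, or on the auxiliary Hilbert spaces.

\begin{definition}
\label{d:1}
Let $k\geq 1$ be an integer and let $(\Omega,\mu)$ be a measure
space. A set-valued operator $B$ on $L^2(\mu;\RR^k)$ is
\emph{$k$-pointwise} if there are monotone operators
$(B_\omega)_{\omega\in\Omega}$ on $\RR^k$ such that
\begin{equation}
v\in By\quad\Leftrightarrow\quad
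v(\omega)\in B_\omega\big(y(\omega)\big)\quad\mu\text{-a.e.}
\end{equation}
The class $\SC_k$ is the smallest class of operators on real Hilbert
spaces that contains the $k$-pointwise operators and the continuous
affine monotone operators, and that is stable under sums, parallel
sums, and linear and parallel compositions with bounded linear
operators.
\end{definition}

These classes increase with $k$, and every monotone operator on a
space of dimension $k$ lies in $\SC_k$. We are thus led to a monotone
counterpart of the superposition problem that Kolmogorov
\cite{Kolm57} and Arnold solved for continuous functions.

\begin{problem}
\label{prob:1}
Let $A$ be a maximally monotone operator on a Euclidean space. Find
the smallest integer $\kappa(A)\geq 1$ such that
$A\in\SC_{\kappa(A)}$. In particular, decide whether one value of $k$
serves for all such operators.
\end{problem}

The analogous question for sets is trivial, since a closed convex
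subset of a Euclidean space is described by countably many linear
inequalities. An identity between operators says more, namely that
the auxiliary variables and the multipliers exist. Their existence is
the hypothesis under which the algorithms of
\cite{Beck14,Siop11,Svva12} are shown to converge.

We prove that $\kappa(A)=1$ for every maximally monotone operator in
the plane, for every subdifferential of a proper lower semicontinuous
convex function of at most four variables, and for every Lipschitzian
strongly monotone operator on a Euclidean space
(Theorem~\ref{t:1}). Nevertheless, no value of $k$ serves for all
operators. Our main result, Theorem~\ref{t:3}, solves
Problem~\ref{prob:1} for the normal cone to the cone $\SY^n_+$ of
real positive semidefinite matrices:
\begin{equation}
\label{e:main}
\kappa\big(N_{\SY^n_+}\big)=
\begin{cases}
1,&\text{if}\;\;n\leq 5;\\
n(n+1)/2,&\text{if}\;\;n\geq 6.
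\end{cases}
\end{equation}
The second value is the dimension of the ambient space. The
obstruction also bears on approximate finite-dimensional models. If
$n\geq 6$ and the projection onto $\SY^n_+$ is approximated by
splittings whose nonlinear constituents have fewer than $n(n+1)/2$
variables, then the auxiliary variables are unbounded for some input
(Theorem~\ref{t:2}).

The closest earlier results concern lifts of convex sets with
finitely many factors, in the sense of \cite{Gouv13,Yann91}. Fawzi
\cite{Fawz19} showed that $\SY^3_+$ has no lift by second-order
cones, and Averkov \cite{Aver19} that $\SY^n_+$ has no lift by
semidefinite cones of smaller order. Saunderson \cite{Saun20} treated
general factors with short chains of faces, which excludes cones of
dimension less than $n$. These proofs rest on Tur\'an- and
Ramsey-type arguments and need the number of factors to be finite.
Formula \eqref{e:main} shows that, for infinitely many factors, such
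obstructions disappear exactly when $n\leq 5$. For $n\geq 6$ it also
raises the dimension bound for finite lifts from $n$ to the optimal
value $n(n+1)/2$ (Corollary~\ref{c:lift}). Work on polyhedral
approximation \cite{Bent01,Brau15,Fawz21} estimates the number of
inequalities, whereas here that number is free and only norms matter.
On the side of operators, a calculus of finite conic representations
of monotone fields is developed in \cite{Judi22}, and the
preservation of maximality among piecewise polyhedral operators is
established in \cite{Lirs26}.

Section~\ref{sec:2} contains the tools: a normal form for $\SC_k$,
three nonnegative factorizations, and a rigidity property of
backprojections. The main theorems are proved in
Section~\ref{sec:3}. They are applied to convex minimization in
Section~\ref{sec:4} and to the nuclear norm in Section~\ref{sec:5}.

\section{Notation and preliminary results}
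\label{sec:2}

\subsection{Notation and definitions}

Hilbert spaces are real, and they are called Euclidean when their
dimension is finite. Our terminology is that of \cite{Livre1}. In
particular, $\BL(\HH,\GG)$ stands for the bounded linear operators,
$\gra A$ for the graph of $A$, $J_A=(\Id+A)^{-1}$ for its resolvent,
and $\Gamma_0(\HH)$ for the proper lower semicontinuous convex
functions. The conjugate of $f$ is $f^*$, and
$N_D=\partial\iota_D$ is the normal cone to a convex set $D$. The
space $\SY^n$ of real symmetric matrices, like all matrix spaces,
carries the Frobenius scalar product. The cone of square-summable
nonnegative families over a countable index set is $\ell^2_+$. Its
normal cone is $1$-pointwise, and the resolvent of this normal cone
is the componentwise positive part. The letter $K$ denotes a constant
that may change from one occurrence to the next.

For $p=(x,u)\in\HH\times\HH$, we put
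\begin{equation}
c(p)=\scal{x}{u}.
\end{equation}
Thus $A$ is monotone if and only if $c(p-q)\geq 0$ for all $p$ and
$q$ in $\gra A$. The four operations of Definition~\ref{d:1} preserve
monotonicity, and \eqref{e:parcomp} means that
\begin{equation}
\label{e:graph}
u\in(L\pushfwd A)x\quad\Leftrightarrow\quad
(\exists\,w)\;\;x=Lw\;\;\text{and}\;\;L^*u\in Aw.
\end{equation}

\subsection{A normal form}

The next result plays the role that the factorization theorems of
\cite{Gouv13,Yann91} play for lifts. Its proof is a variant of the
lurking isometry argument of realization theory \cite{Agle02}.

\begin{proposition}
\label{p:1}
Let $A\colon\HH\to 2^\HH$ be maximally monotone and let $k\geq 1$.
These three properties are equivalent.
\begin{enumerate}
\item
\label{p:1i}
$A\in\SC_k$.
\item
\label{p:1ii}
There exist a $k$-pointwise operator $B$, a map
$\pi\colon\gra A\to\gra B$, and a map $\Phi$ from $\gra A$ to a
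Hilbert space such that
\begin{equation}
\label{e:energy}
(\forall p,q\in\gra A)\quad
c(p-q)=\|\Phi p-\Phi q\|^2+c(\pi p-\pi q).
\end{equation}
\item
\label{p:1iii}
There exist a $k$-pointwise operator $B$ on a space $\GG$, a Hilbert
space $\KK$, a continuous affine monotone operator
$C\colon\KK\to\KK$, $L\in\BL(\KK,\HH)$, and $M\in\BL(\KK,\GG)$ such
that
\begin{equation}
\label{e:normal}
A=L\pushfwd(C+M^*\circ B\circ M).
\end{equation}
\end{enumerate}
Any operator $B$ that works in \ref{p:1ii} works in \ref{p:1iii}.
\end{proposition}
\begin{proof}
\ref{p:1i}$\Rightarrow$\ref{p:1ii}:
We show that every member of $\SC_k$, maximal or not, has property
\ref{p:1ii}. For a $k$-pointwise operator, take $\pi=\Id$ and
$\Phi=0$. For $x\mapsto Tx+z$, take $\pi$ constant and
$\Phi(x,u)=((T+T^*)/2)^{1/2}x$. The property passes to inverses
because $c(x,u)=c(u,x)$. It passes from $A$ to $L^*\circ A\circ L$:
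to each $(x,u)$ in the graph of the latter assign a point
$(Lx,v)\in\gra A$ with $u=L^*v$, and note that this preserves the
value of $c$ on differences. It passes to a sum $A_1+A_2$: for each
$(x,u)$ in the graph select a decomposition $u=u_1+u_2$ with
$u_i\in A_ix$, concatenate the maps, and take the disjoint union of
the measure spaces. By \eqref{e:parsum} and \eqref{e:parcomp}, this
covers all four operations.

\ref{p:1ii}$\Rightarrow$\ref{p:1iii}:
For $p=(x,u)\in\gra A$, write $\pi p=(y,v)$ and set
\begin{equation}
\tau_p=\scal{x}{u}-\scal{y}{v}-\|\Phi p\|^2
\quad\text{and}\quad w_p=(x,u,y,v,\Phi p,1,\tau_p).
\end{equation}
The continuous quadratic form
$(x,u,y,v,\phi,\sigma,\tau)\mapsto
\scal{x}{u}-\scal{y}{v}-\|\phi\|^2-\sigma\tau$
vanishes at every $w_p$ and, by \eqref{e:energy}, at every
$w_p-w_q$. By polarization, it vanishes on the closed span $W$ of
these vectors. Let $P_1,\ldots,P_7$ be the coordinate maps restricted
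to $W$. Then $T=P_1^*P_2-P_3^*P_4-P_6^*P_7$ satisfies
$\scal{w}{Tw}=\|P_5w\|^2$ on $W$. On $\KK=W\oplus\RR$, define
\begin{equation}
C(w,\lambda)=(Tw+P_6^*\lambda,\,1-P_6w),\quad
L(w,\lambda)=P_1w,\quad M(w,\lambda)=P_3w.
\end{equation}
The operator $C$ is monotone. At the point $(w_p,\tau_p)$, the
operators $L$, $M$, and $C$ take the values $x$, $y$, and
$L^*u-M^*v$. By \eqref{e:graph}, the right-hand side of
\eqref{e:normal} is therefore a monotone extension of $A$, and
maximality gives equality.

\ref{p:1iii}$\Rightarrow$\ref{p:1i}: See Definition~\ref{d:1}.
\end{proof}

\subsection{Factorable kernels}

A kernel $s\colon X\times Y\to[0,+\infty[$ on arbitrary sets is
\emph{factorable} if there are maps $a\colon X\to\ell^2_+$ and
$b\colon Y\to\ell^2_+$ such that $s(x,y)=\scal{a(x)}{b(y)}$.
Factorability is preserved by finite sums, by transposition, by
substitutions in either variable, and by multiplication by a
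nonnegative function of either variable. A bilinear kernel that is
factorable on $X\times Y$ is factorable on the convex cones generated
by $X$ and $Y$: write each element as a finite nonnegative
combination, and combine the vectors $a(x)$ or $b(y)$ accordingly.

\begin{lemma}
\label{l:link}
Let $A\colon\HH\to 2^\HH$ be maximally monotone. Then
\eqref{e:normal} holds with $B=N_{\ell^2_+}$ under either of these
conditions.
\begin{enumerate}
\item
\label{l:linki}
The kernel $(p,q)\mapsto c(p-q)$ is factorable on
$\gra A\times\gra A$.
\item
\label{l:linkii}
$A=\partial f$, where $f\in\Gamma_0(\HH)$, and
$s_f\colon(x,v)\mapsto f(x)+f^*(v)-\scal{x}{v}$ is factorable on
$\dom f\times\dom f^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:linki}: Write $c(p-q)=\scal{a(p)}{b(q)}$. Since
$\scal{a(p)}{b(p)}=0$, the point $\pi p=(a(p),-b(p)/2)$ lies in
$\gra N_{\ell^2_+}$, and \eqref{e:energy} holds with $\Phi=0$. Now
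apply Proposition~\ref{p:1}.

\ref{l:linkii}: For $p=(x,u)$ and $q=(y,v)$ in $\gra\partial f$, we
have $c(p-q)=s_f(x,v)+s_f(y,u)$. Hence \ref{l:linki} holds.
\end{proof}

The first two factorizations come from Whitney decompositions. All
dyadic cubes are half-open.

\begin{lemma}
\label{l:five}
The kernel $(x,y)\mapsto\scal{x}{y}^2$ is factorable on
$\RR^5\times\RR^5$.
\end{lemma}
\begin{proof}
Every $x\in\RR^5$ is a multiple of a vector with one coordinate equal
to $1$ and the others in $[-1,1]$. Splitting the kernel into five
terms accordingly, we need only factor $(x,\phi)\mapsto\phi(x)^2$,
where $x\in Q_0=[-2,2[^4$ and $\phi$ is an affine function on
$\RR^4$.

Let $\mathcal W(\phi)$ be the family of maximal dyadic subcubes of
$Q_0$ on whose closure $\phi$ has no zero. It is a partition of
$\menge{x\in Q_0}{\phi(x)\neq 0}$. If $Q\in\mathcal W(\phi)$ has
generation $j\geq 1$, then the closure of its parent meets the
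hyperplane $\phi=0$. Hence there are at most $K2^{3j}$ such cubes,
and $|\phi|\leq K2^{-j}$ on each of them, where $K$ depends only on
$\phi$.

For a cube $Q$ of generation $j$, let $(\lambda_e)$ be the
multilinear interpolation weights attached to its vertices $e$. On
$Q$ they are nonnegative, they sum to $1$, and
$\phi=\sum_e\phi(e)\lambda_e$. For vertices $e$ and $e'$ of $Q$, set
\begin{equation}
a_{Q,e,e'}(x)=2^{-j/4}1_Q(x)\lambda_e(x)\lambda_{e'}(x),\qquad
b_{Q,e,e'}(\phi)=2^{j/4}1_{\mathcal W(\phi)}(Q)\phi(e)\phi(e').
\end{equation}
These numbers are nonnegative and $\scal{a(x)}{b(\phi)}=\phi(x)^2$.
Finally, $\|a(x)\|^2\leq\sum_j2^{-j/2}$ and
$\|b(\phi)\|^2\leq K\sum_j2^{j/2}2^{3j}2^{-4j}<+\infty$.
\end{proof}

The next two proofs use an elementary identity. If
$\xi\in[-1,1]^m$, $\eta\in\RR^m$, and $\gamma\geq\|\eta\|_1$, then
\begin{equation}
\label{e:local}
\gamma+\scal{\xi}{\eta}=
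\scal{\mathsf a(\xi)}{\mathsf b(\gamma,\eta)},
\quad\text{where}\quad
\begin{cases}
\mathsf a(\xi)=\big(1,(1+\xi_i)_i,(1-\xi_i)_i\big)\\
\mathsf b(\gamma,\eta)=
\big(\gamma-\|\eta\|_1,(\eta_i^+)_i,(\eta_i^-)_i\big).
\end{cases}
\end{equation}
Both vectors are nonnegative, the entries of $\mathsf a(\xi)$ are at
most $2$, and $\|\mathsf b(\gamma,\eta)\|\leq\gamma$.

\begin{lemma}
\label{l:strong}
Let $A\colon\RR^d\to\RR^d$ be Lipschitzian and strongly monotone.
Then $s\colon(x,y)\mapsto\scal{x-y}{Ax-Ay}$ is factorable.
\end{lemma}
\begin{proof}
After scaling, $A$ is $1$-Lipschitzian and $\alpha$-strongly
monotone, with $\alpha\in\left]0,1\right]$. Put
$\beta=(2\sqrt d+1)/\alpha$. Denote by $z$ the center and by $h$ the
diameter of a dyadic cube $Q\subset\RR^d$. Let $\mathcal W(y)$ be the
family of maximal dyadic cubes such that $\dist(y,Q)\geq\beta h$. It
is a partition of $\RR^d\smallsetminus\{y\}$. Its members satisfy
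$\beta h\leq\|z-y\|\leq(2\beta+2)h$, so there are at most $K$ of them
in each generation. For $x\in Q\in\mathcal W(y)$, we have
$s(x,y)=s(z,y)+\scal{\xi}{\eta}$, where
\begin{equation}
\xi=\Big(\frac{x-z}{h},\frac{Ax-Az}{h},\frac{s(x,z)}{h^2}\Big)
\in[-1,1]^{2d+1},\qquad
\eta=\big(h(Az-Ay),h(z-y),h^2\big).
\end{equation}
Moreover, $\|\eta\|_1\leq\alpha\|z-y\|^2\leq s(z,y)\leq Kh^2$. Set
$\omega_Q=h$ if $h\leq 1$. If $h>1$, set $\omega_Q=1/h$ when
$0\in\overline Q$, and $\omega_Q=h^3$ otherwise. By \eqref{e:local},
the nonnegative vectors with blocks
\begin{equation}
a_Q(x)=\omega_Q1_Q(x)\,\mathsf a(\xi),\qquad
b_Q(y)=\omega_Q^{-1}1_{\mathcal W(y)}(Q)\,
\mathsf b\big(s(z,y),\eta\big)
\end{equation}
satisfy $\scal{a(x)}{b(y)}=s(x,y)$. For $h\leq 1$, both blocks have
norm at most $Kh$. Every large enough cube containing $x$ has $0$ in
its closure, and no large enough cube of $\mathcal W(y)$ does. Hence
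both blocks have norm at most $K/h$ for large $h$. Thus $a(x)$ and
$b(y)$ are square-summable.
\end{proof}

The \emph{rank} of a kernel is the least $r$ for which it can be
written as $\scal{\xi(x)}{\eta(y)}$ with $\xi(x)$ and $\eta(y)$ in
$\RR^r$. To factor a general kernel of small rank, we replace cubes
by Macbeath regions. Related counts of such regions appear in
\cite{Arya17,Vern21}. We derive the count we need from the existence
of a self-concordant barrier
\cite[Theorems~2.1.1 and 2.5.1, Proposition~2.3.2]{Nest94}: for every
convex body $D$, there exist $\vartheta>0$ and a $C^3$ function $F$
on $\inte D$ with positive definite Hessian such that, for every
$y\in\inte D$,
\begin{equation}
\label{e:barrier}
\scal{h}{\nabla^2F(y)h}\leq 1\;\Rightarrow\;y+h\in D,
\qquad\text{and}\qquad
(\forall x\in D)\;\;\scal{x-y}{\nabla F(y)}\leq\vartheta.
\end{equation}

\begin{proposition}
\label{p:six}
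Every nonnegative kernel of rank at most $6$ is factorable.
\end{proposition}
\begin{proof}
\emph{Step 1: Reduction.}
Write the kernel as $\scal{\xi(x)}{\eta(y)}$ in $\RR^r$, where
$r\geq 1$ is its rank. Both families span $\RR^r$. Hence the closed
convex cone generated by the vectors $\xi(x)$ has a compact base of
dimension $r-1$, on which each $\eta(y)$ is a nonnegative affine
function. Take the product of this base with a cube, translate, and
rescale. It is then enough to factor $(x,\phi)\mapsto\phi(x)$ on
$D\times\Lambda$, where $D\subset\RR^5$ is a convex body containing
the unit ball and $\Lambda$ is the set of affine functions $\phi$
such that $\phi\geq 0$ on $D$ and $\phi(0)=1$. Note that
$\|\nabla\phi\|\leq 1$ for $\phi\in\Lambda$.

\emph{Step 2: A net.}
For $y$ and $z$ in $\inte D$, define
\begin{equation}
\varrho(y,z)=\sup_{\phi\in\Lambda}
\Big|\ln\frac{\phi(y)}{\phi(z)}\Big|
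\qquad\text{and}\qquad
|h|_z=\sup_{\phi\in\Lambda}\frac{|\scal{h}{\nabla\phi}|}{\phi(z)}.
\end{equation}
Then $\varrho$ is a metric, and $|\cdot|_z$ is the norm with unit
ball $(D-z)\cap(z-D)$. Let $\upsilon(z)$ be the volume of this ball.
If $\varrho(y,z)\leq t$, then $|y-z|_z\leq e^t-1$ and the norms
$|\cdot|_y$ and $|\cdot|_z$ agree up to the factor $e^t$. Conversely,
$|y-z|_z\leq 1-e^{-t}$ implies $\varrho(y,z)\leq t$.

Let $Z\subset\inte D$ be a maximal set whose points are at mutual
$\varrho$-distance at least $\ln(11/10)$. The sets
$O_z=\menge{y}{|y-z|_z\leq 1/30}$, $z\in Z$, are pairwise disjoint
and have volume $30^{-5}\upsilon(z)$. Hence $Z$ is countable and, by
comparing volumes, the number of its points in a $\varrho$-ball is
bounded in terms of the radius alone. For each $z\in Z$, fix an
Auerbach basis $(e_{z,i})_{1\leq i\leq 5}$. Thus $|e_{z,i}|_z=1$, and
the coordinates of any $h$ in this basis are at most $|h|_z$ in
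modulus.

\emph{Step 3: The factorization.}
For $x\in D$ and $j\in\NN$, set $\delta_j=4^{-j}$ and
$x_j=(1-\delta_j)x$, and select $z_j(x)\in Z$ within
$\varrho$-distance $\ln(11/10)$ of $x_j$. For $\phi\in\Lambda$,
\begin{equation}
\label{e:tj}
\phi(x_j)=\delta_jt_j,\quad\text{where}\quad t_j=1+(4^j-1)\phi(x).
\end{equation}
This gives $\varrho(x_{j-1},x_j)\leq K$, and so
$\varrho(z_{j-1}(x),z_j(x))\leq K$, uniformly in $x$ and $j\geq 1$.
Consider the inequality
\begin{equation}
\label{e:stop}
\phi\big(z_j(x)\big)\geq 4\delta_j.
\end{equation}
It fails for $j=0$, and it fails for every $j$ if $\phi(x)=0$. If
$\phi(x)>0$, it holds for large $j$. If it holds for $j$, then
$t_j\geq 3$, hence $t_{j+1}\geq 9$, and so it holds for $j+1$.

Let $I$ be the countable set of all triples $(j,z_{j-1}(x),z_j(x))$
with $j\geq 1$ and $x\in D$; we say that this triple \emph{belongs
to} $x$. Call $(j,z',z)\in I$ \emph{active} for $\phi$ if
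$\phi(z')<4\delta_{j-1}$ and $\phi(z)\geq 4\delta_j$. By the above,
exactly one triple belonging to $x$ is active if $\phi(x)>0$, and
none is if $\phi(x)=0$. For this triple, write
$x_j-z=\sum_i\xi_ie_{z,i}/10$, where $\xi\in[-1,1]^5$, and put
$\eta_i=\scal{e_{z,i}}{\nabla\phi}/10$ and $\gamma=\phi(z)-\delta_j$.
Then
\begin{equation}
(1-\delta_j)\phi(x)=\gamma+\scal{\xi}{\eta}
\quad\text{and}\quad\|\eta\|_1\leq\phi(z)/2\leq\gamma.
\end{equation}
Let the block of $a(x)$ with index $(j,z',z)$ be
$j^{-1}\mathsf a(\xi)$ if the triple belongs to $x$, and $0$
otherwise. Let the block of $b(\phi)$ be
$j(1-\delta_j)^{-1}\mathsf b(\gamma,\eta)$ if the triple is active
for $\phi$, and $0$ otherwise. By \eqref{e:local},
$\scal{a(x)}{b(\phi)}=\phi(x)$, and $a(x)\in\ell^2_+$.

\emph{Step 4: Square-summability of $b(\phi)$.}
Fix $\phi$, on which $K$ may now depend. An active triple satisfies
$\gamma\leq\phi(z)\leq K\phi(z')\leq K\delta_j$. We claim that at
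most $K\delta_j^{-3/2}$ triples of level $j$ are active. This will
give $\|b(\phi)\|^2\leq K\sum_jj^2\delta_j^{1/2}<+\infty$.

Put $\delta=\delta_j$. Each $z$ is paired with at most $K$ points
$z'$, so it suffices to count the points $z$. For an active triple
and $y\in O_z$, we have $\phi(y)\leq K\delta$ and, by \eqref{e:tj},
$\psi(y)\geq\delta/2$ for every $\psi\in\Lambda$. Hence $O_z$ is
contained in
\begin{equation}
E=\menge{y\in D}{\dist(y,\partial D)\geq\delta/2\;\;\text{and}\;\;
\phi(y)\leq K\delta}.
\end{equation}
The first part of \eqref{e:barrier} gives
$(\det\nabla^2F(y))^{1/2}\geq 1/(K\upsilon(y))$. The integral of
$(\det\nabla^2F)^{1/2}$ over $O_z$ is therefore at least $1/K$, and
it remains to bound its integral over $E$.

Choose orthonormal coordinates $y=(y',y_5)$ in which $\phi$ depends
only on $y_5$. On $E$, the coordinate $y_5$ stays in an interval of
length $K\delta$, and $\|\nabla F\|\leq 2\vartheta/\delta$ by
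\eqref{e:barrier}. Let $E_0$ be the part of $E$ where
$\|\nabla_{y'}F\|<1$ and, for $i\geq 1$, let $E_i$ be the part where
$2^{i-1}\leq\|\nabla_{y'}F\|<2^i$. By \eqref{e:barrier}, a point of
$E_i$, $i\geq 1$, lies within $2^{1-i}\vartheta$ of the boundary of
its slice $D\cap\{y_5=\text{const}\}$. The slices are convex and
uniformly bounded, so such a boundary layer has four-dimensional
measure at most $K2^{-i}$. Hence, for every $i\geq 0$,
\begin{equation}
\vol E_i\leq K\delta 2^{-i}\quad\text{and}\quad
\vol\nabla F(E_i)\leq K\delta^{-1}2^{4i}.
\end{equation}
Since $\nabla F$ is injective, the Cauchy--Schwarz inequality and a
change of variables yield
\begin{equation}
\int_{E_i}(\det\nabla^2F)^{1/2}
\leq\big(\vol E_i\cdot\vol\nabla F(E_i)\big)^{1/2}\leq K2^{3i/2}.
\end{equation}
As $E_i$ is empty unless $2^i\leq K/\delta$, summing over $i$ proves
the claim.
\end{proof}

\subsection{Backprojection}
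\label{sec:24}

Let $U$ be the open unit ball of $\RR^d$, let $\Sigma$ be the unit
sphere, and set $V=\Sigma\times\left]-1,1\right[$. The
backprojection of $b\in L^2(V)$ is
\begin{equation}
\RB b\colon U\to\RR\colon
x\mapsto\int_\Sigma b\big(\theta,\scal{\theta}{x}\big)\,d\theta.
\end{equation}
By Fubini's theorem, the integrand is square-integrable for almost
every $x$, and $\RB\in\BL(L^2(V),L^2(U))$. We use the same formula
for vector-valued functions. The smoothing property below is
classical \cite[Chapter~II]{Natt86}. It is the only source of the
restriction $n\geq 6$.

\begin{lemma}
\label{l:radon}
Let $d\geq 5$. Then $\RB\in\BL(L^2(V),H^2(U))$ and
$\partial_i\partial_j\RB b=\Delta\RB(\theta_i\theta_jb)$.
\end{lemma}
\begin{proof}
Let $\varphi\in C_c^\infty(U)$. The function $\RB^*\varphi$ is the
Radon transform of $\varphi$. For a multi-index $\alpha$ with
$|\alpha|\leq 2$, the Fourier slice theorem gives
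\begin{equation}
\|\RB^*\partial^\alpha\varphi\|^2\leq
K\int_{\RR^d}\|\xi\|^{2|\alpha|+1-d}\,|\widehat\varphi(\xi)|^2\,d\xi
\leq K\|\varphi\|^2_{L^2}.
\end{equation}
Indeed, the weight is at most $1$ for $\|\xi\|\geq 1$ and is locally
integrable, while $|\widehat\varphi|\leq K\|\varphi\|_{L^2}$. Both
assertions follow by duality, the second one from
$\RB^*\partial_i\partial_j\varphi=
\theta_i\theta_j\RB^*\Delta\varphi$.
\end{proof}

\begin{lemma}
\label{l:rank}
Let $G\in H^1(U;\RR^{k\times m})$ and let $1\leq i\leq d$. Then, for
almost every $x\in U$, the matrix $\partial_iG(x)$ maps $\ker G(x)$
into $\ran G(x)$.
\end{lemma}
\begin{proof}
Take a representative of $G$ that is absolutely continuous on almost
every line parallel to the $i$th basis vector $e_i$. A subset of a
line has at most countably many isolated points. Hence, on such a
line, almost every $x$ is a point of differentiability and a limit of
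points $x+t_le_i$, $t_l\neq 0$, at which $G$ has the same rank as at
$x$. Since the ranks agree, every $\lambda\in\ker G(x)$ is a limit of
vectors $\lambda_l\in\ker G(x+t_le_i)$. Therefore
\begin{equation}
\partial_iG(x)\lambda
=\lim_l t_l^{-1}\big(G(x+t_le_i)-G(x)\big)\lambda_l
=-\lim_l t_l^{-1}G(x)\lambda_l\in\ran G(x),
\end{equation}
as required.
\end{proof}

The next proposition is the core of the obstruction. It says that a
nonnegative kernel of low rank that vanishes on incident
point--hyperplane pairs has, after averaging, no second-order term
there.

\begin{proposition}
\label{p:rigid}
Let $d\geq 5$, let $k<(d+1)(d+2)/2$, let $a\in L^2(U;\RR^k)$, and let
$b\in L^2(V;\RR^k)$. Suppose that $\scal{a(x)}{b(h)}\geq 0$ for
almost every $(x,h)\in U\times V$ and that $\scal{a}{\RB b}=0$ almost
everywhere on $U$. Then $\scal{a}{\Delta\RB b}=0$ almost everywhere
on $U$.
\end{proposition}
\begin{proof}
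For a polynomial $g$ in $\theta$, set $F_g=\RB(gb)$, which lies in
$H^2(U;\RR^k)$ by Lemma~\ref{l:radon}. Let $P$ be the closed convex
cone generated by the essential range of $b$. For almost every $x$,
the functional $\scal{a(x)}{\cdot}$ is nonnegative on $P$. Suppose
that $0\leq g\leq 1$ on $\Sigma$. Then $F_g$ and $F_{1-g}$ take their
values in $P$, and so $0\leq\scal{a}{F_g}\leq\scal{a}{F_1}=0$ almost
everywhere. Take a representative of $F_g$ that is absolutely
continuous on almost every line parallel to $e_i$. For almost every
$x$, the function $t\mapsto\scal{a(x)}{F_g(x+te_i)}$ is then
differentiable at $0$ and has a minimum there. By linearity we
obtain, for every polynomial $g$ and every $i$,
\begin{equation}
\label{e:first}
\scal{a}{F_g}=\scal{a}{\partial_iF_g}=0\quad\text{a.e.}
\end{equation}

Let $\mathcal V_0$ be the space of all the functions $F_g$, and let
$\mathcal V_1=\mathcal V_0+\sum_j\partial_j\mathcal V_0$. These are
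subspaces of $H^1(U;\RR^k)$ of at most countable dimension. Outside a
single null set we may therefore evaluate all their elements and the
first derivatives of these, with \eqref{e:first}, the integral
formula for $F_g$, and the identity of Lemma~\ref{l:radon} valid for
all $g$. Set $R_m=\menge{G(x)}{G\in\mathcal V_m}$. Applying
Lemma~\ref{l:rank} to the finite subsets of countable spanning
families, we may also assume that
\begin{equation}
\label{e:tensor}
(\forall m\in\{0,1\})(\forall G\in\mathcal V_m)(\forall i)\quad
G(x)=0\;\;\Rightarrow\;\;\partial_iG(x)\in R_m.
\end{equation}
Fix such a point $x$, and suppose that
$\scal{a(x)}{\Delta F_1(x)}\neq 0$.

By \eqref{e:first}, $a(x)$ is a nonzero vector orthogonal to $R_1$.
Hence, by \eqref{e:tensor} with $m=1$,
\begin{equation}
\alpha_i\big(G(x)\big)=\scal{a(x)}{\partial_iG(x)}
\qquad(G\in\mathcal V_1)
\end{equation}
defines a linear functional $\alpha_i$ on $R_1$. It vanishes on $R_0$
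by \eqref{e:first}. Hence, by \eqref{e:tensor} with $m=0$,
\begin{equation}
\alpha_{ij}\big(G(x)\big)=\alpha_i\big(\partial_jG(x)\big)
=\scal{a(x)}{\partial_i\partial_jG(x)}\qquad(G\in\mathcal V_0)
\end{equation}
defines a linear functional $\alpha_{ij}=\alpha_{ji}$ on $R_0$. Let
$e\in R_0$ represent $\sum_l\alpha_{ll}$, and set
$w(\theta)=\scal{e}{b(\theta,\scal{\theta}{x})}$. Then
$\int_\Sigma w=\scal{a(x)}{\Delta F_1(x)}\neq 0$. Moreover,
Lemma~\ref{l:radon} gives
\begin{equation}
\label{e:moments}
\alpha_{ij}\big(F_g(x)\big)
=\scal{a(x)}{\Delta F_{\theta_i\theta_jg}(x)}
=\scal{e}{F_{\theta_i\theta_jg}(x)}
=\int_\Sigma\theta_i\theta_j\,g(\theta)w(\theta)\,d\theta.
\end{equation}
Suppose that $\sum_{i\leq j}\lambda_{ij}\alpha_{ij}=0$. Since the
polynomials are dense in $C(\Sigma)$, \eqref{e:moments} shows that
the quadratic form $\sum_{i\leq j}\lambda_{ij}\theta_i\theta_j$
vanishes almost everywhere on $\{w\neq 0\}$. This set has positive
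measure, so the form is zero. Thus $(\alpha_{ij})_{i\leq j}$ is
linearly independent. So is $(\alpha_i)_{1\leq i\leq d}$, because
$\sum_i\lambda_i\alpha_i=0$ implies $\sum_i\lambda_i\alpha_{i1}=0$.
Consequently,
\begin{equation}
k=\dim R_0+\dim(R_1/R_0)+\dim R_1^\perp
\geq\frac{d(d+1)}{2}+d+1=\frac{(d+1)(d+2)}{2},
\end{equation}
which contradicts the assumption on $k$.
\end{proof}

\section{Main results}
\label{sec:3}

We first list operators for which a single scalar nonlinearity is
enough.

\begin{theorem}
\label{t:1}
Let $A$ be a maximally monotone operator on a Euclidean space $\HH$.
In each of the cases below, $A$ has a representation
\begin{equation}
\label{e:scalar}
A=L\pushfwd\big(C+M^*\circ N_{\ell^2_+}\circ M\big),\end{equation}
where $L$ and $M$ are bounded linear operators and $C$ is continuous,
affine, and monotone. In particular, $\kappa(A)=1$.
\begin{enumerate}
\item
\label{t:1i}
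$\dim\HH\leq 2$.
\item
\label{t:1ii}
$A=\partial f$, where $f\in\Gamma_0(\HH)$ and $\dim\HH\leq 4$.
\item
\label{t:1iii}
$A\colon\HH\to\HH$ is Lipschitzian and strongly monotone.
\item
\label{t:1iv}
$\HH=\SY^n$ and $A=N_{\SY^n_+}$, where $n\leq 5$.
\end{enumerate}
\end{theorem}
\begin{proof}
We verify one of the conditions of Lemma~\ref{l:link}.

\ref{t:1i} and \ref{t:1ii}: The kernel $c(p-q)$ has rank at most
$2\dim\HH+2$, and $s_f$ has rank at most $\dim\HH+2$. Apply
Proposition~\ref{p:six}.

\ref{t:1iii}: Apply Lemma~\ref{l:strong}.

\ref{t:1iv}: Since $\scal{xx^\top}{yy^\top}=\scal{x}{y}^2$,
Lemma~\ref{l:five} shows that $(X,Y)\mapsto\scal{X}{Y}$ is factorable
on $\SY^n_+\times\SY^n_+$. For $f=\iota_{\SY^n_+}$, this kernel is
$s_f(X,-Y)$.
\end{proof}

\begin{remark}
Given \eqref{e:scalar}, the solutions to $z\in Ax$ are the images
under $L$ of the solutions to $L^*z\in Cw+M^*N_{\ell^2_+}(Mw)$. This
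is an instance of \eqref{e:bc}, for which the only nonlinear step in
the algorithm of \cite[Section~3]{Beck14} is a componentwise positive
part. The auxiliary spaces are infinite-dimensional, so this is a
statement about the scope of the method and not about its numerical
cost.
\end{remark}

The obstruction involves only a small part of the graph.

\begin{definition}
\label{d:2}
An operator $A$ has a \emph{semidefinite corner of order $n$} if
there are families $(p_x)$ and $(q_x)$ in $\gra A$, indexed by the
closed unit ball of $\RR^n$, such that $p_0=q_0$ and, for all $x$ and
$y$,
\begin{equation}
c(p_x-p_y)=c(q_x-q_y)=0\quad\text{and}\quad
c(p_x-q_y)=\scal{x}{y}^2.
\end{equation}
\end{definition}

In the next statement, \eqref{e:kt} is the system that expresses the
resolvent of $L_j\pushfwd(C_j+M_j^*\circ B_j\circ M_j)$ at $z$. No
bound is imposed on the norms of the linear operators.

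\begin{theorem}
\label{t:2}
Let $A\colon\HH\to 2^\HH$ be a maximally monotone operator with a
semidefinite corner of order $n\geq 6$, and let $1\leq k<n(n+1)/2$.
\begin{enumerate}
\item
\label{t:2i}
For $j\in\NN$, let $B_j$ be a $k$-pointwise operator on
$\GG_j=L^2(\mu_j;\RR^k)$, let $C_j$ be a continuous affine monotone
operator on a Hilbert space $\KK_j$, let $L_j\in\BL(\KK_j,\HH)$, and
let $M_j\in\BL(\KK_j,\GG_j)$. Suppose that, for every $z\in\HH$, the
pairs $(w_j(z),v_j(z))$ solve
\begin{equation}
\label{e:kt}
L_j^*(z-L_jw)=C_jw+M_j^*v,\qquad v\in B_j(M_jw),
\end{equation}
and that $L_jw_j(z)\to J_Az$. Then there is $z\in\HH$ such that
$\sup_j(\|M_jw_j(z)\|+\|v_j(z)\|)=+\infty$.
\item
\label{t:2ii}
$A\notin\SC_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:2i}: Suppose that the supremum is finite for every $z$. Put
$d=n-1$ and use the notation of Section~\ref{sec:24}. Write $o=p_0$
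and, for $x\in U$ and $h=(\theta,r)\in V$, write $p(x)=p_{(x,1)/2}$
and $q(h)=q_{(\theta,-r)/2}$. Let $\Gamma$ be the set of all these
points. We have
\begin{equation}
\label{e:corner}
16\,c\big(p(x)-q(h)\big)=\big(\scal{\theta}{x}-r\big)^2.
\end{equation}

\emph{Step 1: The affine part plays no role.}
For $p\in\Gamma$, let $z$ be the sum of the two components of $p$.
Then $p^{(j)}=(L_jw_j(z),z-L_jw_j(z))$ converges to $p$. Set
$\pi_jp=(M_jw_j(z),v_j(z))\in\gra B_j$ and $\Phi_jp=S_jw_j(z)$, where
$S_j$ is the square root of the symmetric part of $C_j-C_j0$. By
\eqref{e:kt},
\begin{equation}
c\big(p^{(j)}-q^{(j)}\big)
=\|\Phi_jp-\Phi_jq\|^2+c(\pi_jp-\pi_jq).
\end{equation}
Both terms on the right are nonnegative and $c(p-o)=0$, so
$\|\Phi_jp-\Phi_jo\|\to 0$. Hence, for all $p$ and $q$ in $\Gamma$,
\begin{equation}
\label{e:limit}
c(\pi_jp-\pi_jq)\to c(p-q)\quad\text{and}\quad
m(p)=\sup_j\|\pi_jp-\pi_jo\|<+\infty.
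\end{equation}

\emph{Step 2: Passage to a single measure space.}
Choose a countable set $U_0\subset U$ that contains a dense subset of
$\menge{x\in U}{m(p(x))\leq l}$ for every $l\in\NN$, and choose
$V_0\subset V$ in the same way. List the points $p(x)$, $x\in U_0$,
and $q(h)$, $h\in V_0$, as $(\gamma_i)_{i\geq 1}$, and put
$\gamma_0=o$. Define
\begin{equation}
f_{i,j}=\pi_j\gamma_i-\pi_jo\in L^2(\mu_j;\RR^{2k}),\quad
\varepsilon_i=\frac{2^{-i}}{(1+m(\gamma_i))^2},\quad
\rho_j=\Big(\sum_{i\geq 1}\varepsilon_i|f_{i,j}|^2\Big)^{1/2},
\end{equation}
where $|\cdot|$ is the norm of $\RR^{2k}$. Let $\Omega$ be the
product over $i\geq 1$ of the closed balls of radius
$\varepsilon_i^{-1/2}$ in $\RR^{2k}$. It is compact and metrizable.
Denote its coordinate maps by $f_i$, and set $f_0=0$. Let $\nu_j$ be
the image of the measure $\rho_j^2\mu_j$ under
$(f_{i,j}/\rho_j)_{i\geq 1}$. Its mass is at most $1$, so a
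subsequence of $(\nu_j)$ converges weak-$*$ to a measure $\nu$.

By the monotonicity of the constituents of $B_j$, the continuous
function $c(f_i-f_l)$ is nonnegative $\nu_j$-almost everywhere. By
homogeneity, its integral is $c(\pi_j\gamma_i-\pi_j\gamma_l)$. In
view of \eqref{e:limit}, it is therefore nonnegative $\nu$-almost
everywhere, with integral $c(\gamma_i-\gamma_l)$. In particular, it
vanishes $\nu$-almost everywhere when $c(\gamma_i-\gamma_l)=0$, which
includes the case $l=0$. Also,
$\|f_i\|_{L^2(\nu)}\leq m(\gamma_i)$.

Define a nondegenerate symmetric bilinear form on $\RR^{2k}$ by
$c(f-g)=c(f)+c(g)+[f,g]$. Put $a_x=f_i$ if $\gamma_i$ stands for
$p(x)$, and $b_h=16f_i$ if it stands for $q(h)$. By
Definition~\ref{d:2} and \eqref{e:corner},
\begin{equation}
\label{e:three}
[a_x,a_{x'}]=0\;\;\text{and}\;\;[a_x,b_h]\geq 0\;\;\nu\text{-a.e.},
\qquad
\int[a_x,b_h]\,d\nu=\big(\scal{\theta}{x}-r\big)^2,
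\end{equation}
for all $x$ and $x'$ in $U_0$ and all $h=(\theta,r)\in V_0$.

\emph{Step 3: A measurable extension.}
The space $\GG=L^2(\nu;\RR^{2k})$ is separable. Give it the weak
topology, and let $\mathcal A_l$ be the closure of
$\menge{(x,a_x)}{x\in U_0,\;\|a_x\|\leq l}$ in
$\overline U\times\GG$. The sets $\mathcal A_l$ are compact and
metrizable, and their projections cover $U$ by the choice of $U_0$. A
continuous surjection between compact metric spaces has a Borel right
inverse. Redefining $a_x$, we thus obtain a measurable map
$x\mapsto a_x$ on all of $U$ with $(x,a_x)\in\bigcup_l\mathcal A_l$.
We construct $h\mapsto b_h$ on $V$ likewise. Each relation in
\eqref{e:three} is preserved under weak limits taken in one argument
at a time. Hence \eqref{e:three} holds for all $x$, $x'$, and $h$.

\emph{Step 4: The contradiction.}
Set $\alpha(x)=1/(1+\|a_x\|)$ and $\beta(h)=1/(1+\|b_h\|)$. The
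bounded maps $a\colon x\mapsto\alpha(x)a_x$ and
$b\colon h\mapsto\beta(h)b_h$ can be regarded as square-integrable
functions on $U\times\Omega$ and on $V\times\Omega$. By
Lemma~\ref{l:radon}, $F=\RB b\in H^2(U;\GG)$. By \eqref{e:three},
\begin{equation}
\label{e:average}
\int[a(x),F(x')]\,d\nu=\alpha(x)\int_\Sigma
\beta\big(\theta,\scal{\theta}{x'}\big)\scal{\theta}{x-x'}^2d\theta,
\end{equation}
and the integrand on the left is nonnegative. Taking $x'=x$, we get
$[a,F]=0$ almost everywhere on $U\times\Omega$.

For almost every $\omega$, Fubini's theorem and \eqref{e:three} show
that the form $[\cdot,\cdot]$ vanishes identically on the span
$W_\omega$ of the essential range of $a(\cdot,\omega)$. The form
being nondegenerate, $\dim W_\omega\leq k$. Let $b_\omega(h)$ be the
vector of $W_\omega$ that represents the functional
$[\cdot,b(h,\omega)]$ on $W_\omega$. For almost every $\omega$,
Proposition~\ref{p:rigid} applies in $W_\omega$ to $a(\cdot,\omega)$
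and $b_\omega$. Hence
\begin{equation}
\label{e:zero}
[a,\Delta F]=0\quad\text{a.e.\ on}\;\;U\times\Omega.
\end{equation}
Now take $x'=x\pm te_i$ in \eqref{e:average}, where $x\in U/2$ and
$0<t<1/2$. We obtain
\begin{equation}
\int\Big[a(x),\sum_{i=1}^d\frac{F(x+te_i)-2F(x)+F(x-te_i)}{t^2}
\Big]d\nu
=\alpha(x)\sum_{i=1}^d\sum_{\pm}
\RB(\theta_i^2\beta)(x\pm te_i).
\end{equation}
Integrate over $U/2$ and let $t\downarrow 0$. The sum of difference
quotients converges to $\Delta F$ in $L^2(U/2;\GG)$, so the left-hand
side tends to $0$ by \eqref{e:zero}. By the continuity of
translations in $L^2$, the right-hand side tends to
$2\int_{U/2}\alpha\,\RB\beta>0$. This is a contradiction.

\ref{t:2ii}: If $A\in\SC_k$, then \eqref{e:normal} holds by
Proposition~\ref{p:1}. For every $z\in\HH$, applying \eqref{e:graph}
to $z-J_Az\in A(J_Az)$ gives a solution $(w,v)$ to the corresponding
system \eqref{e:kt} with $Lw=J_Az$. The resulting constant sequences
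contradict \ref{t:2i}.
\end{proof}

Combining the two theorems, we arrive at \eqref{e:main}.

\begin{theorem}
\label{t:3}
If $1\leq n\leq 5$, then $\kappa(N_{\SY^n_+})=1$. If $n\geq 6$, then
$\kappa(N_{\SY^n_+})=n(n+1)/2$, and Theorem~\ref{t:2} applies to
$N_{\SY^n_+}$.
\end{theorem}
\begin{proof}
The first assertion is Theorem~\ref{t:1}\ref{t:1iv}. The points
$p_x=(xx^\top,0)$ and $q_x=(0,-xx^\top)$ form a semidefinite corner
of order $n$ of $N_{\SY^n_+}$. For $n\geq 6$,
Theorem~\ref{t:2}\ref{t:2ii} therefore gives
$\kappa(N_{\SY^n_+})\geq n(n+1)/2=\dim\SY^n$, and the reverse
inequality is trivial.
\end{proof}

\section{Application to convex minimization}
\label{sec:4}

The threshold is the same when only minimization problems are
admitted as reformulations. We phrase this for the simplest
semidefinite problem, the projection of $z\in\SY^n$ onto $\SY^n_+$.

\begin{problem}
\label{prob:2}
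Let $n\geq 2$ and $1\leq k<n(n+1)/2$. Find a Hilbert space $\KK$, a
space $\GG=L^2(\mu;\RR^k)$, operators $L\in\BL(\KK,\SY^n)$ and
$M\in\BL(\KK,\GG)$, and a function $g\in\Gamma_0(\GG)$ whose
subdifferential is $k$-pointwise, such that
\begin{equation}
\label{e:lift}
(\forall X\in\SY^n)\quad
\iota_{\SY^n_+}(X)=\inf_{Lw=X}g(Mw)
\end{equation}
and such that, for every $z\in\SY^n$, the problem
\begin{equation}
\label{e:primal}
\underset{w\in\KK}{\text{minimize}}\;\;g(Mw)+\frac12\|Lw-z\|^2
\end{equation}
has a Kuhn--Tucker pair, that is, a pair $(w,v)$ with
$v\in\partial g(Mw)$ and $L^*(z-Lw)=M^*v$.
\end{problem}

Condition \eqref{e:lift} alone can always be met with $k=1$. It
suffices to take $L=\Id$, $g=\iota_{\ell^2_+}$, and
$MX=(2^{-i}\scal{y_i}{Xy_i})_{i\in\NN}$, where $(y_i)$ is dense in
the unit sphere.

\begin{theorem}
\label{t:4}
Problem~\ref{prob:2} has a solution if and only if $n\leq 5$.
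\end{theorem}
\begin{proof}
Suppose that there is a solution. For a Kuhn--Tucker pair $(w,v)$,
the point $w$ solves \eqref{e:primal}, so $Lw$ is the projection of
$z$ onto $\SY^n_+$ by \eqref{e:lift}. If $n\geq 6$, constant
sequences contradict Theorem~\ref{t:2}\ref{t:2i}.

Now let $n\leq 5$. Since unused coordinates can be appended, we may
take $k=1$. As in the proof of Theorem~\ref{t:1}\ref{t:1iv}, write
$\scal{X}{Y}=\scal{a(X)}{b(Y)}$ on $\SY^n_+\times\SY^n_+$, where $a$
and $b$ take values in $\ell^2_+$. Following \cite{Yann91}, set
\begin{equation}
\KK=\menge{(X,y)\in\SY^n\oplus\ell^2}
{(\forall Y\in\SY^n_+)\;\scal{X}{Y}=\scal{y}{b(Y)}}.
\end{equation}
Let $L$ and $M$ be the two coordinate maps on this closed subspace,
and let $g=\iota_{\ell^2_+}$. Then \eqref{e:lift} follows from the
self-duality of $\SY^n_+$, and $L^*Y=M^*b(Y)$ for $Y\in\SY^n_+$.
Write $z=X-Y$ with $X$ and $Y$ in $\SY^n_+$ and $\scal{X}{Y}=0$. Then
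$w=(X,a(X))$ and $v=-b(Y)$ form a Kuhn--Tucker pair.
\end{proof}

With finitely many factors, multipliers can always be restored by
passing to faces. This gives the announced sharpening of the
dimension bound that follows from \cite{Saun20}.

\begin{corollary}
\label{c:lift}
Let $n\geq 6$, let $D_1,\ldots,D_m$ be closed convex subsets of
$\RR^k$, let $W$ be an affine subspace of $(\RR^k)^m$, and let $L$ be
a linear operator such that
$\SY^n_+=L\big(W\cap(D_1\times\cdots\times D_m)\big)$. Then
$k\geq n(n+1)/2$.
\end{corollary}
\begin{proof}
Take a point $(w_1,\ldots,w_m)$ in the relative interior of the
intersection, and replace each $D_i$ by its face that has $w_i$ in
its relative interior. The intersection does not change
\cite[Theorem~18.1]{Rock70}, and $W$ now meets the relative interior
of $D=D_1\times\cdots\times D_m$. By
\cite[Corollary~23.8.1]{Rock70} and \eqref{e:graph},
$N_{\SY^n_+}=L\pushfwd N_{W\cap D}=L\pushfwd(N_W+N_D)$. Here $N_D$ is
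$k$-pointwise, and $N_W$ is a linear composition of the normal cone
to a point, which is $1$-pointwise. Hence $N_{\SY^n_+}\in\SC_k$, and
Theorem~\ref{t:3} applies.
\end{proof}

\section{Nuclear norm application}
\label{sec:5}

The nuclear norm $\|\cdot\|_*$ is the standard convex penalty in
low-rank recovery, and its proximity operator is singular value
thresholding. The preceding results show that this operator can be
reduced to scalar thresholding for narrow matrices, but not in
general.

\begin{theorem}
\label{t:5}
Let $m\geq n\geq 1$ and let $A=\partial\|\cdot\|_*$ on
$\RR^{m\times n}$.
\begin{enumerate}
\item
\label{t:5i}
If $n\leq 4$, then $A$ has a representation \eqref{e:scalar}.
\item
\label{t:5ii}
If $n\geq 6$, then $\kappa(A)\geq n(n+1)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:5i}: For $f=\|\cdot\|_*$, we have
$s_f(X,Y)=\|X\|_*-\scal{X}{Y}$, where $Y$ ranges over the unit ball
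of the spectral norm. Take a singular value decomposition
$X=\sum_i\sigma_ix_iy_i^\top$, and write $Y$ as a convex combination
$\sum_j\lambda_jQ_j$ of matrices with orthonormal columns. Then
$s_f(X,Y)=\sum_{i,j}\sigma_i\lambda_j(1-\scal{x_i}{Q_jy_i})$. For
unit vectors $x=(\xi_l)_{1\leq l\leq m}$ and $y$, and for $Q$ with
orthonormal columns,
\begin{equation}
1-\scal{x}{Qy}=\frac12\|x-Qy\|^2
=\frac12\sum_{l=1}^m\scal{(\xi_l,y)}{(1,-Q^\top e_l)}^2.
\end{equation}
The last scalar products are taken in $\RR^{n+1}$. Hence $s_f$ is
factorable by Lemma~\ref{l:five}, and
Lemma~\ref{l:link}\ref{l:linkii} applies.

\ref{t:5ii}: Fix $Q\in\RR^{m\times n}$ with orthonormal columns. For
$\|x\|\leq 1$, the points $p_x=(Qxx^\top,Q)$ and
$q_x=(0,Q-Qxx^\top)$ lie in $\gra A$, and they form a semidefinite
corner of order $n$. Apply Theorem~\ref{t:2}\ref{t:2ii}.
\end{proof}

\begin{remark}
Theorem~\ref{t:5} does not decide the case $n=5$. We also leave open
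the smallest dimension in which some maximally monotone operator has
$\kappa(A)>1$. By Theorems~\ref{t:1} and \ref{t:3}, it lies between
$3$ and $21$.
\end{remark}

\end{document}
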